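# A Sharp Time-Uniform Berry–Esseen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the probability that a random walk ever crosses a boundary after time $m$ with the same probability for Brownian motion. The boundary may be two-sided, needs no regularity, and may be monitored forever. For standardized i.i.d. steps with a finite third moment, the two probabilities differ by $O(\log m/\sqrt m)$, uniformly over boundaries. This order is attained by every such step law with nonzero skewness, and the logarithm can be removed for symmetric laws. The upper bound extends to martingales, with time measured by cumulative conditional variance, provided this variance diverges and the conditional third absolute moments are at most a constant times the conditional variances. For these martingales we obtain a finite-time law of the iterated logarithm whose failure probability is known up to the same additive error.

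## 1. Introduction

A sequential procedure watches a martingale and acts when it leaves a prescribed region. Its error probability is therefore a boundary-crossing probability, which involves all times at once.

Balsubramani [1] bounded such probabilities for boundaries of iterated-logarithm shape, under the hypotheses of Hoeffding's and Bernstein's inequalities. For the Rademacher walk he showed that these boundaries are optimal up to constant factors. The resulting finite-time law of the iterated logarithm (LIL) is a time-uniform counterpart of the exponential tail bounds that accompany the central limit theorem (CLT).

At a fixed time the CLT has a second finite-sample form, which asks for only three moments and estimates the probability itself. This paper proves its time-uniform counterpart.

Start with a random walk $M_t=\xi_1+\dots+\xi_t$. By a *standardized walk* we mean one whose steps are i.i.d. with mean $0$, variance $1$ and $\beta:=\mathbb E|\xi_1|^3<\infty$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $W$ for standard Brownian motion.

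**Theorem 1 (Berry–Esseen; see [14, Ch. V]).** *There is an absolute constant $C$ such that, for every standardized walk and every integer $m\ge1$,*
$$\sup_x\left|\Pr(M_m\le x)-\Pr(W_m\le x)\right|\le \frac{C\beta}{\sqrt m}.$$

A *boundary starting at $m>0$* is any pair of functions $a:[m,\infty)\to[-\infty,\infty)$ and $b:[m,\infty)\to(-\infty,\infty]$. A path $\omega$ *crosses* it if $\omega(v)<a(v)$ or $\omega(v)>b(v)$ for some $v\ge m$. Put $X_v=M_{\lfloor v\rfloor}$ and
$$D_m:=\sup_{a,b}\left|\Pr(X\text{ crosses})-\Pr(W\text{ crosses})\right|.$$
An infinite value switches a constraint off. So $D_m$ also covers one-sided boundaries, finite horizons and every deterministic schedule of looks. Theorem 1 concerns a single look.

**Theorem 2.** *There is an absolute constant $C$ such that, for every standardized walk and every $m>0$,*
$$D_m\le \frac{C\beta}{\sqrt m}\,\log\left(2+\frac{\sqrt m}{\beta}\right).$$
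*If the step law is symmetric, then $D_m\le C\beta/\sqrt m$.*

Neither bound depends on the number of looks, the horizon or the shape of the boundary.

### 1.1. Optimality of Theorem 2

The rate $1/\sqrt m$ cannot be improved for the Rademacher walk, even with one look. The logarithm has no counterpart in Theorem 1, but it is present for every skewed walk.

**Theorem 3.** *Fix a standardized walk. If $\mathbb E\xi_1^3\ne0$, there is $c>0$, depending on the step law, such that*
$$D_m\ge c\,\frac{\log m}{\sqrt m}$$
*for all large integers $m$. The lower bound is witnessed by a one-sided boundary that is finite only at integer times in $[m,m+2\sqrt m]$. If $\mathbb E\xi_1^3=0$, then $D_m=o(\log m/\sqrt m)$.*

So boundedness or smoothness of a skewed step law does not help. Skewness can move a boundary by a constant amount at each scale, and a suitably rough boundary collects these shifts from order $\log m$ scales.

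### 1.2. Paper Outline

Section 2 extends Theorem 2 to martingales, gives the resulting finite-time LIL and discusses earlier work. Section 3 proves the upper bounds by counting, at each scale, how often a path nearly touches the boundary. Section 4 proves the lower bound. Section 5 contains the deferred estimates and the remaining deductions.

## 2. Uniform Berry–Esseen Bounds for Martingales

Let $(M_t,\mathcal F_t)_{t\ge0}$ be a square-integrable martingale with $M_0=0$ and differences $\xi_t$. Put
$$\sigma_t^2=\mathbb E[\xi_t^2\mid\mathcal F_{t-1}],\qquad V_t=\sum_{i\le t}\sigma_i^2 .$$
We assume throughout that $V_t\to\infty$ almost surely. Since $V$ is predictable, $n(v):=\max\{t:V_t\le v\}$ is a stopping time. Define $X_v:=M_{n(v)}$, and define $D_m$ from $X$ as before. For a standardized walk these definitions agree with those of Section 1.

### 2.1. Bounds Under Conditional Moment Assumptions

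**Theorem 4 (Uniform Berry–Esseen Bound).** *Suppose there are constants $\rho>0$ and $p\in(2,4]$ such that, almost surely for all $t$,*
$$\mathbb E[|\xi_t|^p\mid\mathcal F_{t-1}]\le\rho^{p-2}\sigma_t^2 .$$
*Then the following hold for every $m>0$.*

*(i) If $p=3$, then $D_m\le C\frac{\rho}{\sqrt m}\log\big(2+\frac{\sqrt m}{\rho}\big)$.*

*(ii) If $p<3$, then $D_m\le C_p(\rho/\sqrt m)^{p-2}$.*

*(iii) If $p>3$ and $\mathbb E[\xi_t^3\mid\mathcal F_{t-1}]=0$ for all $t$, then $D_m\le C_p\,\rho/\sqrt m$.*

*Here $C$ is absolute and $C_p$ depends only on $p$.*

Part (i) applies whenever $|\xi_t|\le\rho$, but it also allows increments with no fourth moment. For those, the exponential supermartingales averaged in [1] are unavailable. Theorem 4 lets us average on the Brownian side instead, where the method is exact.

Let $\pi$ be a symmetric probability measure on $\mathbb R\setminus\{0\}$, and set
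$$Y(v,x)=\int e^{\lambda x-\lambda^2v/2}\,\pi(d\lambda).$$

**Theorem 5 (Finite-Time LIL).** *Fix $\delta\in(0,1)$, and choose $K$ so that $\mathbb E\min\{1,Y(1,W_1)/K\}=\delta$. Under the hypothesis of Theorem 4(i), the probability that*
$$Y\left(\max\{1,V_t/m\},\,M_t/\sqrt m\right)\le K\quad\text{for all }t\ge n(m)\text{ simultaneously}$$
*differs from $1-\delta$ by at most $C\frac{\rho}{\sqrt m}\log\big(2+\frac{\sqrt m}{\rho}\big)$.*

For example, give $\pi$ a density proportional to $\big[|\lambda|\log\frac1{|\lambda|}\,(\log\log\frac1{|\lambda|})^2\big]^{-1}$ on $0<|\lambda|<e^{-e}$. For large $V_t/m$ the condition then reads $|M_t|\le\sqrt m\,b(V_t/m)$, where $b(v)\sim\sqrt{2v\log\log v}$ [16, Example 4]. Theorem 5 gives concentration and anti-concentration for this one boundary.

### 2.2. Discussion

**Remark 1 (Weighted Suprema).** For any positive function $\psi$ and any $T\in(m,\infty]$, the distribution function of $\sup_{m\le v<T}|X_v|/\psi(v)$ is within $D_m$ of its Brownian analogue. The choice $\psi(v)=\sqrt v$ gives the statistic of Darling and Erdős [6], started at $m$, with an error bound independent of $T$.

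**Remark 2 (Asymptotic Laws).** Let $m\to\infty$ in Theorem 4. It follows that $X$ crosses a given boundary at arbitrarily large times with the same probability as $W$. Thus one inequality yields the CLT, the LIL and the integral test that refines the LIL; compare [18].

**Remark 3 (Range of $\delta$).** The error in Theorem 5 is additive, so the theorem identifies the failure probability only when $\delta$ is larger than that error. It does not replace the inequalities of [1], which permit exponentially small $\delta$ under stronger assumptions.

The closest classical results are those of Nagaev [12] and Sakhanenko [17]. For i.i.d. steps on a finite horizon $n$, they obtain the rate $n^{-1/2}$ for boundaries of the form $\sqrt n\,g(t/n)$ with $g$ Lipschitz. Their constants grow with the Lipschitz constant of $g$. Theorem 3 shows that this rate fails once regularity is dropped, and Theorem 2 shows that only a logarithm is lost.

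For general boundaries the usual tool is strong approximation. This is also the basis of the time-uniform central limit theory of [19]; see [20] for nonasymptotic couplings. For i.i.d. steps with exponential moments, the coupling of Komlós, Major and Tusnády [11] leads to the rate $\log m/\sqrt m$. With three moments, coupling in the uniform norm leads to the exponent $1/8$ in place of $1/2$ [3].

A boundary with finitely many looks is also a hyperrectangle. High-dimensional CLTs give the exponent $1/4$ for independent light-tailed summands, up to logarithms of the dimension [4]. Their versions with exponent $1/2$ require a nondegenerate covariance [5], whereas neighboring partial sums are almost perfectly correlated. See [21] for martingale results over hyperrectangles.

At a single time, rates like those in Theorem 4 were obtained by Bolthausen [2], Renz [15], El Machkouri and Ouchti [7] and Fan [8]. For martingales, the logarithm in part (i) is already necessary at a single time [2]. Hence uniformity over all later times and all boundaries does not worsen the worst-case rate in that class. To our knowledge, Theorems 2–4 are new.

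## 3. Proof of Theorem 2 and the Martingale Bounds

The letters $L$ and $z$ always range over powers of two, $1,2,4,\dots$. In this section $C$ and $c$ are positive absolute constants that may change from line to line. For paths, $\|\cdot\|$ is the supremum norm. Put
$$\alpha(r):=\min\{1,r/\sqrt m\}.$$
We prove the following bound. The upper bounds stated above are deduced from it in Section 5.3.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\sigma_t\le1$ for all $t$. Let $R$ be a power of two, and let $\theta(L)$ be nonnegative constants such that, almost surely for all $t$ and all $L\ge R$,*
$$\frac1L\left|\mathbb E\big[\xi_t^3\mathbf 1_{|\xi_t|\le L}\mid\mathcal F_{t-1}\big]\right|+\mathbb E\big[\xi_t^2\min\{1,\xi_t^2/L^2\}\mid\mathcal F_{t-1}\big]\le\theta(L)\,\sigma_t^2. \tag{1}$$
*If $1/R+\sum_{L\ge R}\theta(L)\le c_0$, then*
$$D_m\le C\mathcal E,\qquad\text{where }\ \mathcal E:=\alpha(R)+\sum_{L\ge R}\theta(L)\alpha(L).$$

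Take $c_0\le1/4$, so that $R\ge4$. Adding $R/L^2$ to $\theta(L)$ changes $\mathcal E$ by at most a constant factor. We therefore assume
$$\theta(L)\ge R/L^2,\qquad \varepsilon:=\sum_{L\ge R}\theta(L)\le2c_0 .$$
Then $1/R\le\theta(R)\le\varepsilon$, and centered Gaussian increments of variance at most $1$ also satisfy (1). We also assume $m\ge3R^2$, since otherwise there is nothing to prove.

### 3.1. Preliminaries

**Finitely many constraints.** For each rational $s$, take a countable dense subset of $\{v:b(v)<s\}$, together with the countably many points of that set that are isolated from the right. These times decide whether a right-continuous path crosses $b$. The same applies to $a$. So crossing events are measurable, and by monotone convergence it suffices to treat finitely many constraints. Constraint $i$ has a time $v_i\ge m$, a sign $\varsigma_i=\pm1$ and a threshold $c_i\in\mathbb R$. A path $\omega$ violates it if $\varsigma_i\omega(v_i)>c_i$.

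**Thinning and smoothing.** Divide time into *cells* $[jR^2,(j+1)R^2)$. In each cell and for each sign that occurs there, *retain* one constraint with the smallest threshold. Let $\eta_i$ be i.i.d. with a fixed $C^\infty$ density on $\mathbb R$ supported in $[0,1]$. Take $\mathcal F_\infty$, $(\eta_i)$ and $W$ to be independent. For a set of times $I$, define
$$S_I(\omega)=\max\{\varsigma_i\omega(v_i)-c_i-R\eta_i:\ i\text{ retained},\ v_i\in I\},\qquad S=S_{[0,\infty)},$$
with $\max\emptyset=-\infty$. Each $S_I$ is $1$-Lipschitz, and $S(\omega)>0$ implies that $\omega$ crosses.

We can write $S(W)=\max\{W_m+U^+,-W_m+U^-\}$ with $U^\pm$ independent of $W_m$. Hence $\Pr(y\le S(W)\le y+s)\le\alpha(s)$ for all $y$ and all $s>0$.

**Hybrid paths.** Define
$$H^t(u)=X_{u\wedge V_t}+W_{u\vee V_t}-W_{V_t},\qquad H^\infty=X,\qquad H_v:=H^{n(v)}.$$
The path $H^t$ follows the martingale for $t$ steps and then continues as a Brownian motion. In particular $H^0=W$. We will often use that $v-1<V_{n(v)}\le v$.

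Let $\mathcal G_t$ be generated by $\mathcal F_t$ and those $\eta_i$ with $v_i<V_t$. Put
$$\Delta:=\sup_{y,\tau}\left|\Pr(S(H^\tau)\le y)-\Pr(S(W)\le y)\right|,$$
where $\tau$ ranges over $(\mathcal G_t)$-stopping times, possibly infinite. For every such $\tau$,
$$\Pr(y\le S(H^\tau)\le y+s)\le\alpha(s)+2\Delta. \tag{2}$$

**Near misses.** For $v\ge0$, $r\ge R$ and $y\in\mathbb R$, let
$$N(v,r,y)=\left\{\omega:\ S(\omega)\le y+r,\ \ S_{[v-r^2,v+r^2]}(\omega)\ge y-r\right\}.$$
This set increases with $r$. If $\omega\in N(v,r,y)$ and $\|\omega-\omega'\|\le s$, then $\omega'\in N(v,r+s,y)$. Define
$$q(v,r,y)=\Pr\big(H_v\in N(v,r,y)\big),\qquad Q(r)=\sup_{y,\mathcal V}\sum_{v\in\mathcal V}q(v,r,y).$$
Here $\mathcal V$ ranges over $r^2$-separated subsets of $[0,\infty)$, meaning that distinct points are at distance at least $r^2$. The function $Q$ is bounded by three times the number of retained constraints.

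Until the end of the proof, let $f$ be any nondecreasing function on $[R,\infty)$ such that $Q\le f$ and $f(\lambda r)\le\lambda f(r)$ for $\lambda\ge1$. No constant below depends on $f$. Put
$$\Theta:=\sum_{L\ge R}\theta(L)f(L).$$
Let $s\ge R$, and let $\mathcal V$ be $\ell^2$-separated with $\ell\le s$. Splitting into $s^2$-separated sets gives
$$\sum_{v\in\mathcal V}q(v,s,y)\le2(s/\ell)^2f(s),\qquad\int_0^\infty q(v,s,y)\,dv\le s^2f(s). \tag{3}$$

The first of the two main estimates says that only near misses contribute to the approximation error. It is proved in Section 5.1.

**Lemma 7.** $\Delta\le C\Theta$.

We also need two standard facts, proved in Section 5.2.

**Lemma 8.** *Let $v\ge0$ and $r\ge R$.*

*(a) Put $O=\sup_{0\le u\le3r^2}|X_{v+u}-X_v|$. Then $\mathbb E[O^2\mid\mathcal F_{n(v)}]\le16r^2$, and for $L\ge R$,*
$$\Pr(O>4L\mid\mathcal F_{n(v)})\le C(r/L)^8+4(r/L)^2\theta(L).$$

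*(b) For every continuous $g$ on $[0,5]$ with $g(0)=0$, there is $c_g>0$ such that, if $\varepsilon$ is small enough in terms of $g$ alone,*
$$\Pr\Big(\sup_{0\le s\le5}|X_{v+sr^2}-X_v-rg(s)|<r\ \Big|\ \mathcal F_{n(v)}\Big)\ge c_g .$$

### 3.2. Counting Near Misses

To separate a near miss at time $v$ from the fluctuations around $v$, we freeze the path there. Fix $r\ge R$ and $v\ge3r^2$. Put $v^-=v-3r^2$ and $v^+=v+2r^2$, and define
$$Z_v(u)=X_{u\wedge v^-}+W_{u\vee v^+}-W_{v^+},$$
$$O_v=\sup_{v^-\le u\le v}|X_u-X_{v^-}|+\sup_{v-1\le u,u'\le v^+}|W_u-W_{u'}|.$$
Then $\|H_v-Z_v\|\le O_v$. Let $\mathcal A_v$ be generated by $\mathcal F_{n(v^-)}$, all the $\eta_i$, and the increments of $W$ after $v^+$. The path $Z_v$ is $\mathcal A_v$-measurable.

**Lemma 9.** *Let $\mathcal V\subset[3r^2,\infty)$ be $r^2$-separated. For every $y$ and every $L\ge r$,*
$$\sum_{v\in\mathcal V}\Pr\big(Z_v\in N(v,32r,y)\big)\le Cf(r),$$
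$$\sum_{v\in\mathcal V}\Pr\big(O_v>5L,\ Z_v\in N(v,32L,y)\big)\le C\big((r/L)^6+\theta(L)\big)f(L).$$

*Proof.* Lemma 8(a) and the Gaussian tail of the Brownian maximum give
$$\Pr(O_v\le Cr\mid\mathcal A_v)\ge\tfrac12,\qquad \Pr(O_v>5L\mid\mathcal A_v)\le C(r/L)^2\big((r/L)^6+\theta(L)\big).$$
The first inequality implies $\Pr(Z_v\in N(v,s,y))\le2q(v,s+Cr,y)$. By (3), for $s\ge r$,
$$\sum_{v\in\mathcal V}\Pr\big(Z_v\in N(v,32s,y)\big)\le C(s/r)^2f(s).$$
Taking $s=r$ proves the first claim. Taking $s=L$ and using the conditional tail bound proves the second. ∎

The second main estimate bounds the number of near misses in terms of the approximation error. The idea is that a near miss can be turned, with constant probability, into the *first* passage above a nearby level. First passage happens only once.

**Lemma 10.** *If $c_0$ is small enough, there is an absolute constant $C_1$ such that, for all $r\ge R$,*
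$$Q(r)\le C_1\big(\alpha(r)+\Delta\big)+\tfrac12f(r)+C\Theta .$$

*Proof.* Fix $y$ and an $r^2$-separated set $\mathcal V$. At most three of its points lie below $3r^2$. By (2), each contributes at most $\alpha(2r)+2\Delta$. We discard these points.

Let $A\ge1$, and suppose $H_v\in N(v,r,y)$. If $O_v>10Ar$, then $5L<O_v\le10L$ for some $L\ge Ar$, and so $Z_v\in N(v,11L,y)$. By Lemma 9, these cases contribute at most
$$C\sum_{L\ge Ar}\big((r/L)^6+\theta(L)\big)f(L)\le CA^{-5}f(r)+C\Theta .$$
Fix an absolute $A$ that makes the coefficient of $f(r)$ at most $1/2$, and put $A'=10A+1$.

If instead $O_v\le10Ar$, the following $\mathcal A_v$-measurable event occurs:
$$E_v=\left\{S_{[0,v^-]}(X)\le y+r,\quad S(Z_v)\le y+A'r,\quad S_{[v-r^2,v+r^2]}(Z_v)\ge y-A'r\right\}.$$
It remains to bound $\sum_v\Pr(E_v)$. After splitting $\mathcal V$ into four parts, we may assume that it is $4r^2$-separated.

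On $E_v$, let $\varsigma$ be the sign of a constraint attaining $S_{[v-r^2,v+r^2]}(Z_v)$. Let $E_v'$ be the part of $E_v$ on which $W$ oscillates by at most $r$ over $[v^+-1,v^+]$ and
$$\left|X_u-X_{v^-}-\varsigma(A'+2)\,r\min\{1,(u-v^-)/r^2\}\right|<r\qquad(v^-\le u\le v^+).$$
Lemma 8(b) gives $\Pr(E_v')\ge c\Pr(E_v)$.

On $E_v'$ we have $\varsigma(X_u-Z_v(u))>(A'+1)r$ throughout $[v-r^2,v+r^2]$. Hence
$$S_{[0,v^-]}(X)\le y+r<S_{[0,v+r^2]}(X). \tag{4}$$
Also $H_{v^+}=X$ on $[0,v+r^2]$, and $\|H_{v^+}-Z_v\|\le(A'+4)r$ on $E_v'$. So on $E_v'$,
$$y+r<S(H_{v^+})\le y+(2A'+4)r. \tag{5}$$

Let $\tau=n(v^+)$ for the first $v\in\mathcal V$ with $S_{[0,v+r^2]}(X)>y+r$, and let $\tau=\infty$ if there is no such $v$. This is a $(\mathcal G_t)$-stopping time, because $V_{n(v^+)}>v+r^2$. By (4), on $E_v'$ that first point is $v$. The events $E_v'$ are therefore disjoint, and (5) and (2) give
$$c\sum_{v\in\mathcal V}\Pr(E_v)\le\Pr\big(y+r<S(H^\tau)\le y+(2A'+4)r\big)\le C\alpha(r)+2\Delta .\qquad∎$$

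### 3.3. Proof of Theorem 6

We first account for the thinning and smoothing.

**Lemma 11.** $\Pr\big(X\text{ crosses},\ S(X)\le0\big)\le2\Delta+Cf(R)+C\Theta$.

*Proof.* Associate the time $v=(j+2)R^2$ with the cell $[jR^2,(j+1)R^2)$. Then $H_v=X$ on that cell, and $v\ge3R^2$ if the cell contains a constraint. Let $\tau=n(v)$ for the first cell in which $X$ violates an original constraint, and let $\tau=\infty$ if there is none. Since $H^\tau=X$ on $\{\tau=\infty\}$,
$$\Pr(\tau<\infty,\ S(X)\le0)\le2\Delta+\Pr(\tau<\infty,\ S(H^\tau)\le0).$$

Use $Z_v$ and $O_v$ with $r=R$. If $X$ violates a constraint in the cell associated with $v$, the retained constraint $i$ of the same sign satisfies
$$\varsigma_iX_{v_i}-c_i-R\eta_i\ge-2O_v-R .$$
If also $S(H_v)\le0$, then $Z_v\in N(v,3O_v+2R,0)$. Split into the cases $O_v\le5R$ and $5L<O_v\le10L$ with $L\ge R$. By Lemma 9, the sum over cells of these probabilities is at most
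$$Cf(R)+C\sum_{L\ge R}\big((R/L)^6+\theta(L)\big)f(L)\le Cf(R)+C\Theta .\qquad∎$$

*Proof of Theorem 6.* Since $Q$ is bounded,
$$B:=\sup_{r\ge R}\big(Q(r)-2C_1\alpha(r)\big)^+<\infty .$$
The function $f=2C_1\alpha+B$ satisfies the requirements of Section 3.1. For this choice, $\Theta\le2C_1\mathcal E+\varepsilon B$. Lemmas 7 and 10 give
$$Q(r)\le2C_1\alpha(r)+B/2+C\Theta ,$$
and hence $B\le C(\mathcal E+\varepsilon B)$. If $c_0$ is small enough, it follows that $B\le C\mathcal E$. Then $\Theta$, $\Delta$ and $f(R)$ are all at most $C\mathcal E$. By Lemma 11,
$$0\le\Pr(X\text{ crosses})-\Pr(S(X)>0)\le C\mathcal E. \tag{6}$$

Now sample a Brownian motion on a deterministic grid of mesh at most $1$ that contains every constraint time. This Gaussian martingale satisfies (1) with the same $\theta$, so (6) also holds with $W$ in place of $X$. Finally,
$$|\Pr(S(X)>0)-\Pr(S(W)>0)|\le\Delta\le C\mathcal E .$$
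These three bounds prove the theorem. ∎

### 3.4. Proof Discussion

Replacing increments by Gaussian ones, one at a time, is Lindeberg's method. Feeding the unknown error back into its own bound is also classical, and Bolthausen [2] used it for martingales at a fixed time.

With many looks, the probability of avoiding the future boundary is no longer a uniformly smooth function of the present position. Lemma 7 splits it into pieces that are smooth at scale $L$ and are controlled by near misses at that scale. Lemma 10 then counts the near misses without using the shape of the boundary.

The outcome is that scale $L$ costs $\theta(L)\alpha(L)$. Under a third-moment bound this is of order $1/\sqrt m$ for each $L\le\sqrt m$, which explains the logarithm. Unlike a coupling in the uniform norm, the argument does not charge the full size of a large jump that occurs far from the boundary.

## 4. Proof of Theorem 3 (Lower Bound)

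In this section $M_t$ is a standardized walk with $\mu:=\mathbb E\xi_1^3\ne0$. Constants may depend on the step law, but not on the parameters $\Lambda$, $j$ and $m$ below. The case $\mu=0$ is treated in Section 5.3.

### 4.1. Preliminaries and Proof Overview

The effect of skewness at one scale is given by the next lemma, proved in Section 4.3.

**Lemma 12.** *(a) As $n\to\infty$, uniformly in $x$,*
$$\mathbb E(M_n-x)^+-\mathbb E(W_n-x)^+=\frac\mu6\,\frac x{\sqrt n}\,\varphi\Big(\frac x{\sqrt n}\Big)+o(1).$$

*(b) If $g$ is locally Lipschitz and $|g'(x)|\le A+|x|$, where $A\ge0$, then $|\mathbb Eg(M_n)-\mathbb Eg(W_n)|\le C(A+\sqrt n)$.*

So two looks, $n$ steps apart and with thresholds differing by $\sqrt n$, change an expected maximum by about $\mu\varphi(1)/6$. We nest this configuration.

Fix a large integer $\Lambda$, and put $\ell_j=\Lambda^j$. Cluster $0$ is a single look, at time $0$ and height $0$. Cluster $j$ consists of cluster $j-1$, then a gap of $\ell_j^2$ steps, then a copy of cluster $j-1$ raised by $\ell_j$. Its duration is at most $2\ell_j^2$.

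Let $F_j$ be the maximum, over the looks of cluster $j$, of the walk's position minus the height. Let $\Sigma_j$ be the walk's total increment over the cluster, and put $U_j=(F_j,\Sigma_j)$. Then $U_j=\Psi(U',U'',G)$, where
$$\Psi(U',U'',G)=\big(F'+(G-x)^+,\ \Sigma'+G+\Sigma''\big),\qquad x=\ell_j+F'-\Sigma'-F''. \tag{7}$$
Here $U'=(F',\Sigma')$ and $U''=(F'',\Sigma'')$ are copies of $U_{j-1}$, the gap increment $G$ is a copy of $M_{\ell_j^2}$, and the three are independent.

A star denotes the corresponding variable for the Gaussian walk. For $\Lambda\ge8$, induction in (7) gives $\mathbb E|U_j|^2+\mathbb E|U_j^*|^2\le C\ell_j^2$. Put
$$d_j=\mathbb EF_j-\mathbb EF_j^*,\qquad\widetilde U_j=(F_j-d_j,\Sigma_j).$$
Then $\widetilde U_j$ and $U_j^*$ have the same mean, and $|d_j|\le C\ell_j$.

We will show that $d_j$ grows linearly. A common shift of $F'$ and $F''$ passes through (7) unchanged, while the Gaussian gap smooths away the remaining differences between the two laws. Comparing such recursions through smooth test functions is familiar from the contraction method [13].

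### 4.2. Full Proof of Theorem 3

**Lemma 13.** *If $\Lambda$ is large enough, then $|d_j|\ge j|\mu|\varphi(1)/12$ for all $j$.*

*Proof.* Let $\mathcal C_j$ be the class of $\psi\in C^2(\mathbb R^2)$ satisfying
$$|\nabla\psi(u)|\le\ell_j+|u|,\qquad\|\nabla^2\psi(u)\|_{\rm op}\le1+|u|/\ell_j .$$
Put $\Gamma_j=\sup_{\psi\in\mathcal C_j}|\mathbb E\psi(\widetilde U_j)-\mathbb E\psi(U_j^*)|$, so that $\Gamma_0=0$. For $j\ge1$, (7) gives
$$\Psi(\widetilde U',\widetilde U'',G)=(F_j-d_{j-1},\Sigma_j).$$
Fix $\psi\in\mathcal C_j$. We pass from this vector to $U_j^*$ in two steps.

*Replacing the gap.* The derivative of $\psi\circ\Psi$ in $G$ is bounded by $C(\ell_j+|\widetilde U'|+|\widetilde U''|+|G|)$. By Lemma 12(b), replacing $G$ by $G^*$ changes the expectation of $\psi$ by at most $C\ell_j$.

Moreover, $\mathbb E|x/\ell_j-1|\le C/\Lambda$. By Lemma 12(a), the same replacement subtracts $\mu\varphi(1)/6+o(1)$ from the mean of the first coordinate. Here $o(1)\to0$ as $\Lambda\to\infty$, uniformly in $j\ge1$.

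*Replacing the subclusters.* Let $g(u',u'')=\mathbb E\psi(\Psi(u',u'',G^*))$. To differentiate $g$, split the Gaussian integral at $G^*=x$. The first derivative has no boundary term, because $\Psi$ is continuous. The second has a boundary term bounded by a constant times $|\nabla\psi|$ at the splitting point times the density of $G^*$. That density is at most $1/\ell_j$. Thus $g$ is $C^2$, and
$$|\nabla g|\le C(\ell_j+|u'|+|u''|),\qquad\|\nabla^2g\|_{\rm op}\le C\big(1+(|u'|+|u''|)/\ell_j\big).$$

Average either argument of $g$ over $\widetilde U_{j-1}$ or $U^*_{j-1}$. The resulting function $g_1$ lies in $C\cdot\mathcal C_j$. It satisfies
$$|\nabla g_1(u)-\nabla g_1(0)|\le C|u|,$$
by the Hessian bound when $|u|\le\ell_j$ and by the gradient bound otherwise. So $g_1$ minus its tangent plane at $0$ lies in $C\cdot\mathcal C_{j-1}$. The tangent plane has the same expectation under $\widetilde U_{j-1}$ and $U^*_{j-1}$. Replacing the two subclusters in turn therefore changes the expectation of $\psi$ by at most $C\Gamma_{j-1}$.

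*Conclusion.* The function $\psi(u)=\ell_ju_1$ belongs to $\mathcal C_j$. Applying the second step to it, and using the mean computed in the first step, gives
$$\left|d_j-d_{j-1}-\mu\varphi(1)/6\right|\le o(1)+C\Gamma_{j-1}/\ell_j. \tag{8}$$
For general $\psi\in\mathcal C_j$, recentering from $d_{j-1}$ to $d_j$ costs at most $C\ell_j|d_j-d_{j-1}|$. Adding this to the two replacement errors gives
$$\Gamma_j\le C\ell_j+C\Gamma_{j-1}.$$
For $\Lambda\ge2C$, induction yields $\Gamma_j\le2C\ell_j$. The right side of (8) is then $o(1)+O(1/\Lambda)$. Choose $\Lambda$ so that it is at most $|\mu|\varphi(1)/12$, and sum over $j$. ∎

Now let $J$ be the largest integer with $\ell_J^4\le m$. Start cluster $J$ at time $m$, use its heights as the values of $b$, and switch off every other constraint. The cluster ends by time $m+2\sqrt m$.

The walk avoids this boundary exactly when $M_m+F_J\le0$, where $F_J$ is computed from the steps after $m$. By independence, Theorem 1 and Taylor's formula,
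$$\Pr(M_m+F_J\le0)=\mathbb E\,\Phi\Big(-\frac{F_J}{\sqrt m}\Big)+O\Big(\frac1{\sqrt m}\Big)=\frac12-\frac{\varphi(0)\,\mathbb EF_J}{\sqrt m}+O\Big(\frac1{\sqrt m}\Big).$$
The last step uses $\mathbb EF_J^2\le C\sqrt m$. The same formula holds for $W$, with $F_J^*$ in place of $F_J$. Therefore
$$D_m\ge\frac{\varphi(0)|d_J|-C}{\sqrt m}.$$
Since $J=\lfloor\log m/(4\log\Lambda)\rfloor$, Lemma 13 gives the lower bound in Theorem 3. ∎

### 4.3. Supporting Proofs

*Proof of Lemma 12.* (a) Let $\chi$ be the characteristic function of $\xi_1$. Use $y^+=(y+|y|)/2$ and $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}\,du$. The left side becomes
$$\frac1\pi\int_0^\infty\operatorname{Re}\left[e^{-iux}\big(e^{-nu^2/2}-\chi(u)^n\big)\right]\frac{du}{u^2}.$$
The range $u>1/(4\beta)$ contributes $o(1)$ uniformly in $x$, by dominated convergence, since $|\chi|<1$ almost everywhere.

On the remaining range put $u=s/\sqrt n$. The function $\sqrt n\big(e^{-s^2/2}-\chi(s/\sqrt n)^n\big)$ converges pointwise to $i\mu s^3e^{-s^2/2}/6$. On this range it is bounded in modulus by $16\beta s^3e^{-s^2/3}$ [14, Ch. V, Lemma 1]. Up to an error $o(1)$ uniform in $x$, the integral is thus
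$$\frac\mu{6\pi}\int_0^\infty s\sin\Big(\frac{sx}{\sqrt n}\Big)e^{-s^2/2}\,ds=\frac\mu6\,\frac x{\sqrt n}\,\varphi\Big(\frac x{\sqrt n}\Big).$$

(b) Integrate by parts and apply the nonuniform Berry–Esseen bound [14, Ch. V]:
$$|\Pr(M_n\le x)-\Pr(W_n\le x)|\le C\beta n^{-1/2}(1+|x|/\sqrt n)^{-3}.\qquad∎$$

## 5. Miscellaneous Results: Deferred Estimates and Deductions

We return to the notation of Section 3, with absolute constants.

### 5.1. Proof of Lemma 7

Fix $y$, and put $P_t=\Pr(S(H^t)\le y\mid\mathcal G_t)$. This bounded process starts at $\Pr(S(W)\le y)$ and eventually equals $\mathbf 1\{S(X)\le y\}$. Let $\nu_t=\mathbb E[P_t-P_{t-1}\mid\mathcal G_{t-1}]$. By optional stopping and bounded convergence, it suffices to prove
$$\sum_t\mathbb E|\nu_t|\le C\Theta .$$

**Step 1: One replacement.** Condition on $\mathcal G_{t-1}$. We may assume $\sigma_t>0$, since otherwise $\nu_t=0$. Write $w=V_{t-1}$ and $w'=V_t$, and put
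$$\omega(u)=X_{u\wedge w}+W_{u\vee w'}-W_{w'},\qquad h=\mathbf 1_{[w',\infty)} .$$
Then
$$H^t=\omega+\xi_th,\qquad H^{t-1}=\omega+\gamma h+\zeta,$$
where $\gamma=W_{w'}-W_w$ and $\zeta(u)=(W_u-W_w)\mathbf 1_{[w,w')}(u)$. The triple $(\xi_t,\gamma,\zeta)$ is conditionally independent of $\omega$ and of the unrevealed $\eta_i$.

For a bounded deterministic function $g$ vanishing before $w$, and for $s\ge R$, define the conditional probabilities
$$F(g)=\Pr(S(\omega+g)\le y),\qquad\kappa(s)=\Pr\big(S(\omega)\le y+s,\ S_{[w,w+s^2]}(\omega)\ge y-s\big).$$
Also put $\bar\kappa(L)=\sum_zz^{-4}\kappa(zL)$. We have $\nu_t=\mathbb EF(\xi_th)-\mathbb EF(\gamma h+\zeta)$.

The following observation is used repeatedly.

> **(\*)** Suppose two paths are within $s$ of $\omega$ and agree outside $[w,w+s^2]$. If exactly one of them has $S\le y$, then the event defining $\kappa(s)$ occurs.

Indeed, one path shows that $S(\omega)\le y+s$. The other exceeds level $y$ at a constraint where the paths differ. The observation also applies to changes of the $\eta_i$ with $v_i\in[w,w+s^2]$, a unit change counting as a displacement by $R$.

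We first remove $\zeta$. It has no effect unless $[w,w')$ contains the time of a retained constraint. Let $I_t$ be the indicator that it does, and put $\gamma^*=\sup_{w\le u\le w'}|W_u-W_w|$.

Given $(\gamma,\zeta)$, adding $\zeta$ is equivalent to shifting at most four of the $\eta_i$, each by at most $\gamma^*/R$. This changes their law by at most $C\gamma^*/R$ in total variation. Fix all the other variables. By (\*), the indicator of $\{S\le y\}$ is constant over the supports of the two laws, unless the event defining $\kappa(C(R+\gamma^*))$ occurs for all values of these $\eta_i$ in $[0,1]$. Since $\gamma^*$ has Gaussian tails,
$$|\mathbb EF(\gamma h+\zeta)-\mathbb EF(\gamma h)|\le CI_t\,\mathbb E\Big[\frac{\gamma^*}R\,\kappa\big(C(R+\gamma^*)\big)\Big]\le\frac{CI_t}R\,\bar\kappa(R). \tag{9}$$

**Step 2: Decomposition over scales.** Put $h_R=h$, and for $L\ge2R$ put
$$h_L(u)=\min\{1,(u-w')^+/L^2\}.$$
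Define $A_L(x)=F(xh_L)-F(xh_{2L})$. The smoothing makes $F(g)$ continuous in the finitely many values $g(v_i)$, and $h_L\to0$ pointwise. Hence
$$F(xh)-F(0)=\sum_{L\ge R}A_L(x).$$
We claim that
$$|A_L^{(j)}(x)|\le CL^{-j}\bar\kappa(L)\qquad(|x|\le L,\ \ 1\le j\le4). \tag{10}$$

Let $k_L=h_L-h_{2L}$. It takes values in $[0,1]$ and vanishes outside $[w',w'+4L^2]$.

Suppose first that $L\ge2R$. In the Cameron–Martin inner product $\int g_1'g_2'$, the functions $Lk_L$ and $Lh_{2L}$ are orthogonal, with squared norms $3/4$ and $1/4$. We can therefore write
$$\omega=\omega^\perp+L(G_1k_L+G_2h_{2L}),$$
where $G_1\sim N(0,4/3)$, $G_2\sim N(0,4)$ and $\omega^\perp$ are independent. Let $p_1,p_2$ be the densities of $G_1,G_2$, and put
$$T(\lambda_1,\lambda_2)=\mathbf 1\left\{S\big(\omega^\perp+L(\lambda_1k_L+\lambda_2h_{2L})\big)\le y\right\}.$$
Then
$$A_L(x)=\iint\mathbb E\big[T(\lambda_1,\lambda_2)-T(0,\lambda_2)\big]\Big(p_1\big(\lambda_1-\tfrac xL\big)-p_1(\lambda_1)\Big)\,p_2\big(\lambda_2-\tfrac xL\big)\,d\lambda_1d\lambda_2. \tag{11}$$
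Subtracting $T(0,\lambda_2)$ is permitted because the difference of densities integrates to zero in $\lambda_1$.

The event $\{|G_1|\le1,|G_2|\le1\}$ is independent of $T$ and has constant probability. Applying (\*) on this event gives
$$\mathbb E|T(\lambda_1,\lambda_2)-T(0,\lambda_2)|\le C\kappa\big(L(3+|\lambda_1|+|\lambda_2|)\big).$$
For $|x|\le L$, the $j$th derivative in $x$ of the kernel in (11) is bounded by $CL^{-j}e^{-c(\lambda_1^2+\lambda_2^2)}$. Since $\kappa$ is nondecreasing, integration proves (10).

For $L=R$, write only $\omega=\omega^\perp+RG_2h_{2R}$. In place of $G_1$, use the vector of those $\eta_i$ with $v_i\in[w',w'+4R^2]$. There are at most twelve of them. Adding $xk_R$ to the path is equivalent to shifting this vector by $-(x/R)\big(\varsigma_ik_R(v_i)\big)_i$. Its density is smooth and compactly supported, so (11) and the estimates after it apply with this density as $p_1$. This proves (10) for $L=R$.

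**Step 3: Moment matching.** Since $A_L(0)=0$, (10) gives, for $|x|\le L$,
$$A_L(x)=\sum_{j=1}^3c_{L,j}x^j+O\big((x/L)^4\bar\kappa(L)\big),\qquad|c_{L,j}|\le CL^{-j}\bar\kappa(L).$$
The scales $L<|x|$ are treated together. If $|x|>R$, let $L^*$ be the least power of two that is at least $|x|$. By (\*),
$$\Big|\sum_{R\le L<|x|}A_L(x)\Big|=|F(xh)-F(xh_{L^*})|\le\kappa(2L^*)\le C(x/L^*)^4\,\bar\kappa(L^*).$$
Thus, for every real $x$,
$$\Big|F(xh)-F(0)-\sum_{L\ge R}\mathbf 1_{|x|\le L}\sum_{j=1}^3c_{L,j}x^j\Big|\le C\sum_{L\ge R}\mathbf 1_{|x|\le L}\,(x/L)^4\,\bar\kappa(L).$$

Substitute $x=\xi_t$ and take expectations; the series converge absolutely. Because $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2=\sigma_t^2$, condition (1) bounds each of
$$\frac{|\mathbb E\xi_t\mathbf 1_{|\xi_t|\le L}|}L,\qquad\frac{|\mathbb E\xi_t^2\mathbf 1_{|\xi_t|\le L}-\sigma_t^2|}{L^2},\qquad\frac{|\mathbb E\xi_t^3\mathbf 1_{|\xi_t|\le L}|}{L^3},\qquad\frac{\mathbb E\xi_t^4\mathbf 1_{|\xi_t|\le L}}{L^4}$$
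by $\sigma_t^2\theta(L)/L^2$. Hence
$$\Big|\mathbb EF(\xi_th)-F(0)-\sigma_t^2\sum_{L\ge R}c_{L,2}\Big|\le C\sigma_t^2\sum_{L\ge R}\frac{\theta(L)}{L^2}\,\bar\kappa(L).$$
The same estimate holds with $\gamma$ in place of $\xi_t$. Subtract the two and use (9). Restoring the index $t$ on $\kappa$, we obtain
$$|\nu_t|\le C\sigma_t^2\sum_{L\ge R}\frac{\theta(L)}{L^2}\,\bar\kappa_t(L)+\frac{CI_t}R\,\bar\kappa_t(R). \tag{12}$$

**Step 4: Summation over time.** For $v\in[w,w')$ we have $n(v)=t-1$. The event $\{\gamma^*\le1\}$ has probability at least $c$ and is independent of $\omega$ and the $\eta_i$. On it, $\|H^{t-1}-\omega\|\le1$. Therefore
$$\mathbb E\,\kappa_{n(v)+1}(s)\le Cq(v,2s,y)\qquad(s\ge R).$$
By (3),
$$\mathbb E\sum_t\sigma_t^2\,\bar\kappa_t(L)=\int_0^\infty\mathbb E\,\bar\kappa_{n(v)+1}(L)\,dv\le C\sum_zz^{-4}(zL)^2f(2zL)\le CL^2f(L).$$
The retained times form four $R^2$-separated sets, according to sign and the parity of the cell. So (3) also gives
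$$\mathbb E\sum_tI_t\,\bar\kappa_t(R)\le C\sum_zz^{-4}\sum_{i\text{ retained}}q(v_i,2zR,y)\le Cf(R).$$
Since $1/R\le\theta(R)$, summing (12) yields $\sum_t\mathbb E|\nu_t|\le C\Theta$. ∎

### 5.2. Proof of Lemma 8

(a) The increments involved are those with $v<V_t\le v+3r^2$. This is a predictable selection, and their conditional variances sum to at most $3r^2+1\le4r^2$. Doob's inequality gives the second-moment bound.

By (1), the conditional probability that one of these increments exceeds $L$ in absolute value is at most $4r^2\theta(L)/L^2$. For the rest we use the Bennett form of Freedman's inequality [9]. A supermartingale started at $0$, with increments at most $L$ and conditional second moments summing to at most $s^2$, reaches $x>0$ with probability at most $(es^2/(xL))^{x/L}$. Apply this to the increments $\min\{\xi_t,L\}$ and to $\min\{-\xi_t,L\}$, with $x=4L$ and $s^2=4r^2$. Each application gives $(er^2/L^2)^4$.

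(b) Let $2c_g=\Pr(\sup_{s\le5}|W_s-g(s)|<1)$, which is positive. If the claim failed, there would be a sequence of examples with $\varepsilon\to0$ in which the conditional probability is below $c_g$ on an $\mathcal F_{n(v)}$-event of positive probability. Condition on that event. The later increments still satisfy all our assumptions.

Consider the martingale $s\mapsto(X_{v+sr^2}-X_v)/r$ on $[0,5]$. Its cumulative conditional variance is within $r^{-2}\le\varepsilon^2$ of $s$. For $0<\lambda\le1$, we have $\mathbf 1_{|\xi_t|>\lambda r}\le\lambda^{-2}\min\{1,\xi_t^2/R^2\}$. By (1), its conditional Lindeberg sum at level $\lambda$ is therefore at most $6\lambda^{-2}\theta(R)$, which tends to zero.

These two conditions imply weak convergence to Brownian motion, by the martingale functional CLT [10, Theorem 3.2]. The tube around $g$ is open, so the lower limit of its probabilities is at least $2c_g$. This is a contradiction. ∎

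### 5.3. Moment Conditions

*Proof of Theorem 4.* Replacing $M$ by $M/\rho$ and $m$ by $m/\rho^2$ leaves $D_m$ unchanged. So take $\rho=1$. Jensen's inequality then gives $\sigma_t\le1$.

The second term in (1) is at most $L^{2-p}\sigma_t^2$. So is the first when $p\le3$. In case (iii), the vanishing third moment lets us replace $\mathbf 1_{|\xi_t|\le L}$ by $\mathbf 1_{|\xi_t|>L}$ in the first term, and the same bound follows.

Thus Theorem 6 applies with $\theta(L)=2L^{2-p}$ and with $R$ depending only on $p$. For $m\ge1$ it gives
$$D_m\le\frac{C_p}{\sqrt m}+\frac C{\sqrt m}\sum_{L\le\sqrt m}L^{3-p}+C\sum_{L>\sqrt m}L^{2-p}.$$
Summing over powers of two proves all three parts. For $m<1$ they are trivial. ∎

*Proof of Theorem 2, and of the last assertion of Theorem 3.* The first bound in Theorem 2 is Theorem 4(i) with $\rho=\beta$.

For the other claims, rescale as above, so that $\mathbb E|\xi_1|^3=\mathbb E\xi_1^2=:\sigma^2$. Take $\theta=\theta_1+\theta_2$, where $\sigma^2\theta_1$ and $\sigma^2\theta_2$ are the two terms on the left of (1). Then $\theta(L)\le2/L$, so $R$ can be chosen absolute. Since $\sum_L\min\{L,x^2/L\}\le4|x|$,
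$$\sum_LL\,\theta_2(L)\le4\,\mathbb E|\xi_1|^3/\sigma^2=4 .$$
In the rescaled units, Theorem 6 now gives
$$D_m\le\frac C{\sqrt m}+C\sum_L\theta_1(L)\alpha(L).$$
For a symmetric law $\theta_1=0$, and undoing the scaling gives $C\beta/\sqrt m$. If only $\mathbb E\xi_1^3=0$, then $L\theta_1(L)\to0$, and the sum is $o(\log m/\sqrt m)$. ∎

### 5.4. Proof of Theorem 5

We recall the Brownian calculation of Robbins and Siegmund [16]. The process $Y(v,W_v)$, $v\ge1$, is a positive continuous martingale, and it tends to zero. Indeed, for each $s>0$ the contribution of $|\lambda|>s$ tends to zero because $W_v/v\to0$. By Fatou's lemma, the limit of the remaining part has mean at most $\pi([-s,s])$, which vanishes as $s\to0$. Optional stopping therefore gives
$$\Pr\Big(\sup_{v\ge1}Y(v,W_v)>K\Big)=\mathbb E\min\{1,Y(1,W_1)/K\}=\delta .$$

By convexity, $\{x:Y(v/m,x/\sqrt m)\le K\}$ is a closed interval for each $v\ge m$. It may be empty, which we represent by taking $a(v)>b(v)$. These intervals define a boundary starting at $m$, and by Brownian scaling $W$ crosses it with probability $\delta$.

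Since $Y$ decreases in its first argument, $X$ avoids this boundary exactly when the inequalities in Theorem 5 hold. Theorem 4(i) completes the proof. ∎

## References

[1] Balsubramani, A. (2014). Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639.

[2] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**.

[3] Borovkov, A. A. (1973). On the rate of convergence for the invariance principle. *Theory Probab. Appl.* **18**.

[4] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50**.

[5] Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* **33**.

[6] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23**.

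[7] El Machkouri, M. and Ouchti, L. (2007). Exact convergence rates in the central limit theorem for a class of martingales. *Bernoulli* **13**.

[8] Fan, X. (2019). Exact rates of convergence in some martingale central limit theorems. *J. Math. Anal. Appl.* **469**.

[9] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**.

[10] Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* **9**.

[11] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32**, **34**.

[12] Nagaev, S. V. (1970). On the speed of convergence in a boundary problem. I, II. *Theory Probab. Appl.* **15**.

[13] Neininger, R. and Rüschendorf, L. (2004). A general limit theorem for recursive algorithms and combinatorial structures. *Ann. Appl. Probab.* **14**.

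[14] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

[15] Renz, J. (1996). A note on exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **24**.

[16] Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**.

[17] Sakhanenko, A. I. (1974). On the speed of convergence in a boundary problem. *Theory Probab. Appl.* **19**.

[18] Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2**.

[19] Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* **52**. arXiv:2103.06476.

[20] Waudby-Smith, I., Larsson, M. and Ramdas, A. (2025). Nonasymptotic and distribution-uniform Komlós–Major–Tusnády approximation. arXiv:2502.06188.

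[21] Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
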